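# Approximating the Information Distortion Problem: A Logarithmic Ratio for Fixed N, Optimal under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information distortion method groups neural responses $Y$ into $N$ classes so as to retain as much information as possible about a stimulus $X$. We ask what fraction of the optimal information $I^*$ a polynomial time algorithm can be guaranteed to retain when the joint distribution is finite and given explicitly. We show that for every fixed $N\ge2$ it is NP-hard to retain any constant fraction. We also give a deterministic algorithm which, for fixed $N$, loses only a factor logarithmic in $\min(|Y|,1/I^*)$. Under the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial time algorithm loses a factor of smaller order. The lower bounds hold already for two classes. They extend to the Gaussian estimate used for physiological data, even when the stimulus is white noise.

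## 1 Introduction

A description of a neural code is useful only if it can be computed. In the information distortion method the description is a quantizer, which sorts responses into a few classes, and its quality is the mutual information between stimulus and class. Gedeon, Parker and Dimitrov [13] proved that an optimal quantizer can be found among the vertices of a product of simplices. They proposed a vertex search and two annealing schemes, and gave conditions under which the vertex search reaches a local maximum. On synthetic data the three methods retained almost the same information. On recordings from the cricket cercal system their values differed by as much as a factor of eleven. This raises the question of how close to the global maximum any efficient method can be guaranteed to come.

Exact optimization is known to be difficult. Mumey and Gedeon [21] proved NP-completeness for a version of the quantization problem, and Laber, Molinaro and Mello Pereira [19] proved NP-hardness for two classes. Bruno and Vaccaro [8] recently proved NP-hardness of the information bottleneck. Binary stimuli are an exception, since dynamic programming then finds the optimum [18].

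Work on approximation has concentrated on minimizing the conditional entropy of the stimulus given the class. That problem has constant and polylogarithmic approximations [10, 19], and is APX-hard when the number of classes is part of the input [9]. These guarantees say little about the retained information, because for a weakly informative response even the trivial quantizer nearly minimizes the conditional entropy. The fraction of information retained is studied in [5], which compares the best quantizer with the unquantized response. The analysis of annealing in [14] concerns its bifurcations. For the retained information with a fixed number of classes, we know of no earlier superconstant lower bound, and of no logarithmic approximation for arbitrary stimulus alphabets.

We prove both, and under Gap-ETH they match in order. The logarithm has the same source in the two results. A real function on the responses may have its variance spread over logarithmically many scales, while one class can capture only about one scale. Our algorithm finds a good real function and keeps its best scales. Our lower bound shows that it is hard to decide whether some good function lives on a single scale.

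Several tools come from elsewhere. Encoding constraints by a subspace, and testing whether its blocks are concentrated or spread, follows [7, 16]. Saving space by using unordered tuples is an idea of Dinur [12]. Our gap amplification combines the chain rule, as used for uncertainty relations in [11], with a polynomial filter like those used for ground states in [2]. The algorithm uses a relaxation in the spirit of [22], the truncation argument of Alon and Naor [1], and dyadic level sets as in [4, 6].

Section 2 fixes notation and assumptions. Section 3 states the algorithm and the lower bounds, and section 4 gives their consequences. The proofs of the theorems are collected in section 5.

## 2 Information and Approximation

### 2.1 Basic concepts

An instance is a rational joint distribution $p(x,y)$ on finite sets $X$ and $Y$, with positive marginals. We write $s=|Y|$. A quantizer $q(t|y)$, $t=1,\dots,N$, defines a Markov chain $X\to Y\to Y_N$. Put
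$$D_{eff}(q)=I(X;Y_N),\qquad I^*=\max_q D_{eff}(q).$$
Since $D_{eff}$ is convex, the maximum is attained by a partition of $Y$ [13, Theorem 4]. We assume $I^*>0$. An algorithm has *ratio* $\alpha$ if it returns a quantizer with $D_{eff}(q)\ge I^*/\alpha$.

Logarithms are natural unless marked otherwise. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$.

### 2.2 Complexity assumptions

A *formula* is a conjunction of $m$ clauses, each with at most three literals. For constants $D_0$ and $\eta_0>0$, call it *sparse* if each variable occurs in at most $D_0$ clauses. Call it *far* if every assignment violates at least $\eta_0m$ clauses. The *gap problem* is to distinguish satisfiable sparse formulas from far sparse formulas.

A formula can be made sparse with a linear increase in size, preserving satisfiability and losing a constant factor in the fraction of violated clauses [23]. By the PCP theorem [3], the gap problem is therefore NP-hard for suitable $D_0,\eta_0$. By the same reduction, Gap-ETH [12, 20] implies that for suitable $D_0,\eta_0$ and some $\kappa_0>0$ the gap problem cannot be solved in time $O(2^{\kappa_0m})$. We fix such constants $D_0,\eta_0$.

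We use two standard constructions.

- There are constants $D_1$ and $\lambda>0$ such that, for every $m$, one can construct in polynomial time a graph $G$ on $m$ vertices, of degree at most $D_1$, with
$$\sum_{uv\in G}(t_u-t_v)^2\ge\lambda\sum_v(t_v-\bar t)^2\quad\text{for all }t\in\mathbf R^m.\tag{1}$$
Here $\bar t$ is the mean of $t$. See [17].
- The values of a uniformly random polynomial of degree at most three over $GF(2^b)$ are uniform and 4-wise independent. This sample space has $2^{4b}$ points.

### 2.3 The score of a class

For $f:Y\to\mathbf R$ and $\delta>0$ define
$$Kf(x)=\sum_y\big(p(y|x)-p(y)\big)f(y),\qquad \Psi_\delta(u)=|u|\log\Big(1+\frac{|u|}{\delta}\Big),$$
and $F_\delta(f)=E_x\Psi_\delta(Kf(x))$. The *score* of a set $A\subset Y$ is
$$S(A)=F_{p(A)}(1_A),\qquad S(\emptyset)=0.$$
Lemma 7 shows that the information of a partition is within a factor of two of the sum of the scores of its classes.

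## 3 Optimization schemes and their limits

### 3.1 Level set algorithm

Suppose that a set of maximal score has probability about $\delta$. We relax its indicator to a family of vectors $z_y$ with Gram matrix $Z$. Let $Y_\delta=\{y:p(y)\le\delta\}$ and $k_x=(p(y|x)-p(y))_{y\in Y_\delta}$. The relaxed problem is
$$\begin{aligned}&\max_Z\ \Phi_\delta(Z):=E_x\Psi_\delta\Big(\sqrt{k_x^TZk_x}\Big)\\ &\text{subject to}\quad Z\succeq0,\quad Z_{yy}\le1,\quad\sum_{y\in Y_\delta}p(y)Z_{yy}\le\delta.\end{aligned}\tag{2}$$
Its objective is concave by Lemma 6.

**Level set algorithm.** Perform the following steps for each $\delta=1,\frac12,\frac14,\dots$ with $\delta\ge\min_yp(y)$, and return the best partition found.

1. Find vectors $z_y$ whose Gram matrix is feasible in (2) and attains at least half the optimum. Set $z_y=0$ outside $Y_\delta$.
2. For each $\xi$ in a 4-wise independent space of uniform sign vectors, define a function equal to $z_y\cdot\xi/48$ if $|z_y\cdot\xi|\le48|z_y|$, and to zero otherwise. Among the positive and negative parts of all these functions, let $f\ge0$ maximize $F_\delta$.
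3. Put $J=\lceil\frac12\log_2\min(s,1/\delta)\rceil$. Let $B_j=\{2^{-j-1}<f\le2^{-j}\}$ for $0\le j<J$, and let $B_J=\{0<f\le2^{-J}\}$.
4. For each $j$ and each $y\in B_j$ in turn, replace $f(y)$ by $0$ or $2^{-j}$, whichever gives the larger $F_\delta$. The result is $\sum_j2^{-j}1_{A_j}$ with $A_j\subset B_j$.
5. Use the $\min(N-1,J+1)$ sets $A_j$ of largest score as classes. Put all other responses in one further class.

**Theorem 1** *The level set algorithm can be implemented in deterministic polynomial time. There is a universal constant $C$ such that, for every instance and every $N\ge2$, its ratio is at most*
$$C\Big(N+\log\big(1+\min(s,1/I^*)\big)\Big).$$

**Proof.** Section 5.1.

### 3.2 Lower bounds

We state the lower bounds in terms of
$$n=|X|+|Y|+1/I^*.$$
They therefore apply to guarantees expressed in any one of these three quantities.

**Theorem 2** *Fix $N\ge2$. Suppose that a polynomial time algorithm has ratio $\alpha(n)$, with $\alpha$ nondecreasing, on all instances in which $X$ is uniform and*
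$$\tfrac12\le\frac{p(x,y)}{p(x)p(y)}\le\tfrac32.\tag{3}$$

1. *If $\alpha$ is bounded, then P = NP.*
2. *If $\alpha(n)=O((\log n)^{1-\gamma})$ for some $0<\gamma<1$, then every problem in NP can be solved in quasi-polynomial time.*
3. *If $\alpha(n)=o(\log n)$, then Gap-ETH is false.*

**Proof.** Section 5.4.

The hard instances come from a configuration of weighted points in Euclidean space.

**Theorem 3** *There are constants $C,k_0$ with the following property. Given a sparse formula with $m$ clauses and an integer $k_0\le k\le m$, put $Q=(2m/k)^k$. In time $Q^C$ one can compute a positive rational distribution $p$ on a set $Y$, rational vectors $u_y\in\mathbf R^d$, and a rational $\theta\ge Q^{-C}$, such that $E_yu_y=0$, $|u_y|_1\le\frac12$, and:*

1. *if the formula is satisfiable, some nonempty $A\subset Y$ has $|E_y1_A(y)u_y|^2\ge\theta\,p(A)$;*
2. *if the formula is far, every $f:Y\to[0,1]$ has $|E_yf(y)u_y|^2\le\dfrac{C\theta}{k}E_yf(y)$.*

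**Proof.** Sections 5.2 and 5.3.

For a quantizer $q$, let $\bar u_t=E(u_Y|Y_N=t)$ and define the *between-class variance*
$$B(q)=\sum_{t:\,p(t)>0}p(t)|\bar u_t|^2.$$
Applying Theorem 3 to the partition $\{A,Y\setminus A\}$ and to the functions $f=q(t|\cdot)$ gives
$$\max_qB(q)\ge\theta\ \ \text{(satisfiable)},\qquad\max_qB(q)\le\frac{CN\theta}{k}\ \ \text{(far)}.\tag{4}$$

## 4 Applications

### 4.1 Vertex search and annealing

Our reductions are deterministic. Theorem 2 therefore also applies to randomized algorithms that succeed with probability $2/3$, under the randomized forms of the three hypotheses. In particular, it covers the vertex search with polynomially many sweeps and restarts, and every annealing scheme that runs in polynomial time.

The local optimality theorem in [13, Theorem 19] assumes that individual responses are small compared with classes. Making all responses rare does not remove the global difficulty. Split each of the $s$ responses into $s^{99}$ equally likely copies. A quantizer of the copies induces a stochastic quantizer of the original responses with the same information, so $I^*$ is unchanged. Thus Theorem 2 holds with the further restriction $p(y)\le|Y|^{-0.99}$.

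### 4.2 The cost function for physiological data

For a stimulus in $\mathbf R^d$, the input in [13] consists of the probabilities $p(y)$, the conditional means $x_y$ and the conditional covariances $C_{X|y}$. One maximizes a Gaussian lower bound on $D_{eff}$. For white noise, $X\sim\mathcal N(0,I_d)$, this bound is
$$\tilde D_{eff}(q)=-\tfrac12\sum_tp(t)\log\det\operatorname{Cov}(X|Y_N=t).$$

**Corollary 4** *For fixed $N\ge2$, the three conclusions of Theorem 2 hold for maximizing $\tilde D_{eff}$ with a white noise stimulus, where now $n=d+|Y|+1/\max\tilde D_{eff}$.*

**Proof.** Take the configuration of Theorem 3 and let $g$ be the standard Gaussian density. Define
$$p(x|y)=g(x)\Big(1+\sqrt{\pi/2}\sum_{i=1}^du_y(i)\operatorname{sign}x_i\Big).$$
This is a density because $|u_y|_1\le\frac12$, and its average over $y$ is $g$. It has mean $u_y$ and second moment matrix $I_d$. Hence the input data are rational, and $\operatorname{Cov}(X|Y_N=t)=I_d-\bar u_t\bar u_t^T$. Since $|\bar u_t|\le\frac12$,
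$$\tfrac12B(q)\le\tilde D_{eff}(q)=-\tfrac12\sum_tp(t)\log(1-|\bar u_t|^2)\le B(q).$$
The proof of Theorem 2 applies with this inequality in place of (12). □

### 4.3 Quadratic cost functions

By (4) with constant $k$, the variance explained by weighted $N$-means clustering is NP-hard to approximate within any constant, for each fixed $N\ge2$.

A related problem is QP-Ratio: maximize $\sum_{y\ne y'}a_{yy'}x_yx_{y'}/\sum_yx_y^2$ over nonzero vectors with entries in $\{-1,0,1\}$. Its hardness within every constant was obtained in [4] under assumptions stronger than P ≠ NP.

**Corollary 5** *QP-Ratio is NP-hard to approximate within any constant.*

**Proof.** For constant $k$, the probabilities constructed in section 5.3 have a common denominator of polynomial size. By copying responses we may make $p$ uniform on a polynomial number $s\ge k/\theta$ of points. Put $a_{yy'}=u_y\cdot u_{y'}/s$.

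With the diagonal included, the objective is $|E_yx_yu_y|^2/E_yx_y^2$. Its maximum is at least $\theta$ in the satisfiable case. In the far case it is at most $2C\theta/k$, by Theorem 3 applied to the positive and negative parts of $x$. Removing the diagonal lowers the objective by at most $1/(4s)\le\theta/(4k)$. Now take $k$ large. □

## 5 Analytical results

### 5.1 Analysis of the level set algorithm

**Lemma 6** *Let $\delta,\delta'>0$ and $0<c\le1$.*

1. *$\Psi_\delta$ is convex, and $\Psi_{\delta+\delta'}(u+u')\le\Psi_\delta(u)+\Psi_{\delta'}(u')$.*
2. *$\Psi_\delta(u)$ is nonincreasing in $\delta$, and $\Psi_{\delta/c}(u)\ge c\Psi_\delta(u)$.*
3. *$c^2\Psi_\delta(u)\le\Psi_\delta(cu)\le c\Psi_\delta(u)$, and $\Psi_\delta(u+u')\le2\Psi_\delta(u)+2\Psi_\delta(u')$.*
4. *$\Psi_{c^2\delta}(cu)\le\Psi_\delta(u)$.*
5. *The function $t\mapsto\Psi_\delta(\sqrt t)$ is increasing, concave and $1/\delta$-Lipschitz on $[0,\infty)$.*

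**Proof.** The function $\Psi_1$ is convex and $\Psi_\delta(u)=\delta\Psi_1(u/\delta)$. So $\Psi$ is jointly convex and homogeneous of degree one in $(u,\delta)$, which gives 1.

Statements 2 and 4 and the first part of 3 follow from $c\log(1+z)\le\log(1+cz)\le\log(1+z)$ for $z\ge0$. For the rest of 3, use convexity and $\Psi_\delta(2u)\le4\Psi_\delta(u)$.

With $z=\sqrt t/\delta$, the derivative in 5 is
$$\frac1{2\delta}\Big(\frac{\log(1+z)}z+\frac1{1+z}\Big).$$
It is positive and decreases from $1/\delta$. □

**Lemma 7** *For every nonempty $A\subset Y$,*
$$\tfrac12S(A)\le p(A)\,KL\big(p(x|A)\,\|\,p(x)\big)\le2S(A).$$
*The information of a partition is the sum of the middle expression over its classes.*

**Proof.** Let $\varphi(u)=(1+u)\log(1+u)-u$. Since $p(x|A)/p(x)=1+K1_A(x)/p(A)$, the middle expression equals $p(A)E_x\varphi(K1_A(x)/p(A))$.

For $u\ge0$, the integral $\varphi(u)=\int_0^u\log(1+z)\,dz$ lies between $\Psi_1(u)/2$ and $\Psi_1(u)$. For $-1\le u\le0$, both $\varphi(u)$ and $\Psi_1(u)$ lie between $u^2/2$ and $u^2$. The last assertion is the definition of mutual information. □

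**Lemma 8** *Let $\Phi^*$ be the optimum of (2). The function $f$ chosen in step 2 is supported on $Y_\delta$ and satisfies*
$$0\le f\le1,\qquad E_yf^2\le\delta,\qquad F_\delta(f)\ge c_0\Phi^*,$$
*where $c_0>0$ is universal.*

**Proof.** All but the last claim follow from $f(y)\le|z_y|$.

For any vector $z$, 4-wise independence gives $E(z\cdot\xi)^2=|z|^2$ and $E(z\cdot\xi)^4\le3|z|^4$. Hölder's inequality then gives $E|z\cdot\xi|\ge|z|/\sqrt3$. Put $g(y)=z_y\cdot\xi$. By convexity and Lemma 6(3),
$$E_\xi F_\delta(g)\ge E_x\Psi_\delta\big(E_\xi|Kg(x)|\big)\ge\Phi_\delta(Z)/3\ge\Phi^*/6.$$

Let $h(y)=g(y)1\{|g(y)|>48|z_y|\}$ be the discarded part. The fourth moment bound gives $E_\xi h(y)^2\le3|z_y|^2/48^2$. Therefore $Z'=24^2E_\xi hh^T$ is feasible in (2). By Lemma 6(5) and 6(3),
$$E_\xi F_\delta(h)\le E_x\Psi_\delta\Big(\sqrt{E_\xi(Kh(x))^2}\Big)\le\Phi_\delta(Z')/24\le\Phi^*/24.$$

Since $F_\delta(g)\le2F_\delta(g-h)+2F_\delta(h)$, some $\xi$ has $F_\delta(g-h)\ge\Phi^*/24$. Division by 48 loses a factor of at most $48^2$. Passing to the better of the positive and negative parts loses a factor of at most 4. □

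**Proof of Theorem 1**

Let $A^*$ have maximal score $S^*$. Lemma 7 gives $I^*\le2NS^*$. Consider the iteration in which $p(A^*)\le\delta<2p(A^*)$. The matrix $1_{A^*}1_{A^*}^T$ is feasible in (2), so $\Phi^*\ge S^*/2$ by Lemma 6(2).

We have $p(Y_\delta)\le\min(1,s\delta)$, and hence $4^{-J}p(B_J)\le\delta$. It follows that
$$\sum_{j=0}^J4^{-j}p(A_j)\le4E_yf^2+\delta\le5\delta.\tag{5}$$
Step 4 does not decrease $F_\delta$, because $F_\delta$ is convex in each coordinate. Use Lemma 8, then (5) and parts 2, 1 and 4 of Lemma 6. Omitting empty sets, we obtain
$$\begin{aligned}\frac{c_0S^*}2&\le F_\delta\Big(\sum_j2^{-j}1_{A_j}\Big)\\&\le5\sum_jE_x\Psi_{4^{-j}p(A_j)}\big(2^{-j}K1_{A_j}(x)\big)\le5\sum_jS(A_j).\end{aligned}$$
The sets $A_j$ are disjoint. By Lemma 7, the partition in step 5 has information at least
$$\frac{c_0}{20}\min\Big(1,\frac{N-1}{J+1}\Big)S^*\ \ge\ \frac{c_0I^*}{40\max(N,2J+2)}.\tag{6}$$

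It remains to bound $J$. The binary entropy of $z$ is at most $2\sqrt z$, so
$$S^*\le2I(X;1_{A^*}(Y))\le4\sqrt\delta.$$
Thus $1/\delta\le(8N/I^*)^2$, and
$$J\le1+\log_2(8N)+\log_2\big(1+\min(s,1/I^*)\big).$$
Together with (6) this gives the ratio.

Finally we check the running time. There are polynomially many values of $\delta$ and $O(s^4)$ sign vectors. The feasible set of (2) is bounded and contains the Frobenius ball of radius $\delta/2$ around $(\delta/2)I$. The objective is concave and Lipschitz. Evaluation at $\delta I$ shows that it either vanishes identically or has optimum at least $2^{-\mathrm{poly}}$, in terms of the input length.

The ellipsoid method [15] therefore finds a feasible rational matrix with at least $3/4$ of the optimal value. An $LDL^T$ factorization, with the square roots of the diagonal rounded down, gives rational vectors as in step 1. All later comparisons can be made to polynomially many bits, which affects only the constant. □

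### 5.2 A subspace that encodes a formula

Fix a sparse formula with clauses $v=1,\dots,m$. Constants from now on depend only on those in section 2.2.

For each clause, list the satisfying assignments of its variables as *labels* $i=1,\dots,7$, with repetitions if needed. A vector $a\in\mathbf R^{7m}$ has one block $a_v\in\mathbf R^7$ for each clause. For a variable $z$ of clause $v$, let
$$t_v(a)=\sum_ia_v(i),\qquad t_{v,z}(a)=\sum_{i\text{ sets }z\text{ true}}a_v(i).$$
Consider the quadratic form
$$\sum_{uv\in G}\big(t_u(a)-t_v(a)\big)^2+\sum_{u<v}\ \sum_{z\text{ in both }u,v}\big(t_{u,z}(a)-t_{v,z}(a)\big)^2,\tag{7}$$
where $G$ satisfies (1). Each block occurs in a bounded number of terms. After division by an integer constant, (7) therefore has a matrix $M$ with $0\preceq M\preceq I$. This matrix couples distinct blocks only along the edges of a graph $\Gamma$ of bounded degree $D$.

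For nonzero $a$, draw a pair $(v,i)$ with probability $a_v(i)^2/|a|^2$. Let $\mathcal E(a)$ be the conditional entropy of $i$ given $v$.

**Lemma 9** *There is a constant $0<\eta<1$ such that, if the formula is far, every unit vector $a$ satisfies*
$$\mathcal E(a)+a^TMa\ge\eta.$$

**Proof.** Write $|a|_M=(a^TMa)^{1/2}$. This seminorm is at most $|a|$. For a choice $\sigma$ of one label per clause, let $a^\sigma$ be the unit vector with blocks $e_{\sigma(v)}/\sqrt m$.

Give each variable its value under $\sigma$ in the first clause containing it. This assignment violates at least $\eta_0m$ clauses. The label of each violated clause disagrees with another label on a shared variable. Each such disagreement contributes $1/m$ to (7) and involves two clauses. Hence $|a^\sigma|_M\ge c_1$ for every $\sigma$, with a constant $c_1>0$.

Now let $\epsilon^2=\mathcal E(a)+a^TMa$. Let $a'$ keep only a coordinate $\sigma(v)$ of largest absolute value in each block of $a$. The entropy of a distribution is at least one minus its largest probability. Thus $|a-a'|\le\epsilon$ and $|a'|_M\le2\epsilon$.

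The retained entry in block $v$ is $t_v(a')$. By (1), replacing all these entries by their mean changes $a'$ by $O(\epsilon)$ in norm. So $|a-\beta a^\sigma|\le C_1\epsilon$ for some scalar $\beta$ and a constant $C_1$. Consequently
$$c_1(1-C_1\epsilon)\le|\beta a^\sigma|_M\le(1+C_1)\epsilon,$$
which bounds $\epsilon$ below by a positive constant. □

We next pass to the $k$-th tensor power of $\mathbf R^{7m}$. Its blocks are indexed by $v\in[m]^k$ and its labels by $i\in[7]^k$. Define $\mathcal E$ as before. Let $M_j$ act as $M$ on the $j$-th factor, and put $\bar M=\frac1k\sum_jM_j$. Then $0\preceq\bar M\preceq I$.

**Lemma 10** *If the formula is far, every unit vector $a$ in the tensor power satisfies*
$$\mathcal E(a)/k+a^T\bar Ma\ge\eta.$$

**Proof.** Write $i_{-j}$ and $v_{-j}$ for the coordinates other than $j$. By the chain rule, and since conditioning does not increase entropy,
$$H(i\,|\,v)\ge\sum_jH(i_j\,|\,v_j,v_{-j},i_{-j}).$$
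Fixing $(v_{-j},i_{-j})$ gives a slice of $a$ in $\mathbf R^{7m}$. Apply Lemma 9 to the normalized nonzero slices and average, using their squared norms as weights. This gives
$$H(i_j\,|\,v_j,v_{-j},i_{-j})+a^TM_ja\ge\eta.$$
Sum over $j$. □

Large entropy alone would allow a constant part of the mass to sit on one label per block. The next lemma excludes this for vectors in the kernel of $\bar M$.

**Lemma 11** *There are constants $0<c\le1$ and $k_0$ such that, if the formula is far, $k\ge k_0$ and $\bar Ma=0$, then*
$$\sum_v\max_ia_v(i)^2\le e^{-ck}\sum_v|a_v|^2.\tag{8}$$

**Proof.** Assume $|a|=1$, and call the left side $\omega$. Keep one coordinate $\sigma(v)$ of largest absolute value in each block and normalize. This gives a unit vector $x$ with $a\cdot x=\sqrt\omega$.

Let $r=\lfloor\zeta k\rfloor$, where $0<\zeta<1$ will be a small constant, and put
$$b=(I-\bar M)^rx.$$
Since $\bar Ma=0$, we have $a\cdot b=a\cdot x$, and so $|b|^2\ge\omega$.

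We first bound the entropy of $b$. It is a linear combination of the vectors $M_1^{r_1}\cdots M_k^{r_k}x$ with $\sum_jr_j\le r$. There are $\binom{k+r}r$ of these. Such a vector can be nonzero at $(v,i)$ only if there is a block $v'$ for which

- $v'_j$ is within distance $r_j$ of $v_j$ in $\Gamma$, for every $j$;
- $i_j=\sigma(v')_j$ whenever $r_j=0$.

For fixed $v$ and fixed exponents, there are at most $(D+1)^r$ choices of $v'$, and then at most $7^r$ choices of $i$. Entropy is at most the logarithm of the support size, so
$$\mathcal E(b)\le\log\Big[\binom{k+r}r\big(7(D+1)\big)^r\Big]\le\zeta k\log\frac{14e(D+1)}\zeta.$$
Choose $\zeta$ so that the right side is at most $\eta k/4$.

Next split the spectrum of $\bar M$ at $\eta/4$. The part of $b$ belonging to larger eigenvalues has squared norm at most $(1-\eta/4)^{2r}\le e^{-\eta r/2}$. Thus
$$\frac{b^T\bar Mb}{|b|^2}\le\frac\eta4+\frac{e^{-\eta r/2}}\omega.$$
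Lemma 10, applied to $b/|b|$, now gives $\omega\le(2/\eta)e^{-\eta r/2}$. This proves (8) with $c=\eta\zeta/4$ for all sufficiently large $k$. □

The full tensor power is too large for part 3 of Theorem 2, so we keep only symmetric tensors. Let $\Sigma$ be the set of nondecreasing tuples in $[m]^k$. Let $\mu(v)$ be the probability that a uniform tuple, once sorted, equals $v$. Let $\mathcal H$ be the space of families $a=(a_v)_{v\in\Sigma}$, $a_v\in\mathbf R^{7^k}$, with
$$\langle a,b\rangle=\sum_v\mu(v)\,a_v\cdot b_v,\qquad\|a\|^2=\langle a,a\rangle.$$
Let $U\subset\mathcal H$ consist of the restrictions to $\Sigma$ of the symmetric tensors in $\ker\bar M$.

**Lemma 12** *Let $k_0\le k\le m$. The dimension $d$ of $\mathcal H$ is $Q^{O(1)}$, and the orthogonal projection $\Pi$ onto $U$ is rational and computable in time $Q^{O(1)}$.*

1. *If the formula is satisfiable, $U$ contains a vector all of whose blocks are standard basis vectors.*
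2. *If the formula is far, every $a\in U$ satisfies $\sum_v\mu(v)\max_ia_v(i)^2\le e^{-ck}\|a\|^2$.*

**Proof.** For $1\le k\le m$ we have $Q\ge\max(m,2^k)$. Also $d=7^k|\Sigma|\le(14em/k)^k$.

A symmetric tensor is a function on the multisets of size $k$ drawn from $7m$ elements. There are at most $(8em/k)^k$ of these. The tensor lies in $\ker\bar M$ exactly when $M_1$ annihilates it. This condition consists of $7m$ linear equations for each multiset of size $k-1$. Rational linear algebra gives $U$ and $\Pi$ in the stated time.

A satisfying assignment determines consistent labels $\sigma$, and then $Ma^\sigma=0$. The tensor $(\sqrt m\,a^\sigma)^{\otimes k}$ proves 1.

For a symmetric tensor, both $|a_v|^2$ and $\max_ia_v(i)^2$ are unchanged when $v$ is permuted. Dividing (8) by $m^k$ proves 2. □

### 5.3 Responses on many scales

Put $L=\lfloor ck/2\rfloor$, increasing $k_0$ so that $L\ge ck/4$ and $L\ge1$. Let $w=1/\sum_{\ell=1}^L2^\ell$. A response $y$ consists of three independent choices:

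- a block $v\in\Sigma$, with probability $\mu(v)$;
- a scale $\ell\in\{1,\dots,L\}$, with probability $w2^\ell$;
- a uniform polynomial of degree at most three over $GF(2^{3k})$.

Identify the $7^k$ labels with distinct field elements. For each label $i$, read the value of the polynomial at $i$ as a string of $3k$ bits. If its first $\ell$ bits are zero, let $\xi_i=\pm1$ according to its last bit. Otherwise let $\xi_i=0$.

Given $v$ and $\ell$, the variables $\xi_i$ are symmetric and 4-wise independent, and
$$\Pr(\xi_i\ne0\,|\,v,\ell)=2^{-\ell}.$$
Every scale thus contributes equally to second moments:
$$E_y(a_v\cdot\xi)^2=Lw\|a\|^2\quad\text{for all }a\in\mathcal H.\tag{9}$$
In the far case, a class can use only a bounded number of these $L$ contributions.

**Lemma 13** *If the formula is far, then for every unit $a\in U$ and every $f:Y\to[0,1]$,*
$$E_y\big[f(y)\,|a_v\cdot\xi|\big]\le7\sqrt{w\,E_yf}.$$

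**Proof.** Write $a=a'+a''$, where $a'$ keeps the coordinates with $a_v(i)^2>2^{-L}|a_v|^2$. There are at most $2^L$ of these in each block. By Lemma 12,
$$L\|a'\|^2\le L2^Le^{-ck}\le1.$$
So (9) and the Cauchy–Schwarz inequality give
$$E_y\big[f\,|a'_v\cdot\xi|\big]\le\sqrt{w\,E_yf}.\tag{10}$$

For $a''$, fix $v$ and $\ell\le L$. By symmetry and 4-wise independence,
$$E\big[(a''_v\cdot\xi)^4\,\big|\,v,\ell\big]\le3\cdot4^{-\ell}|a_v|^4+2^{-\ell}\sum_ia''_v(i)^4\le4\cdot4^{-\ell}|a_v|^4.$$
For $t>0$ put $z=2|a_v|^2/t^2$. Markov's inequality gives
$$\Pr\big(|a''_v\cdot\xi|>t\,\big|\,v\big)\le w\sum_{\ell=1}^L\min(2^\ell,z^22^{-\ell})\le4wz.$$
The last step sums two geometric series, split at $2^\ell=z$, so no factor $L$ appears.

Averaging over $v$ yields $\Pr(|a''_v\cdot\xi|>t)\le8w/t^2$. Therefore
$$E_y\big[f\,|a''_v\cdot\xi|\big]\le\int_0^\infty\min\Big(E_yf,\frac{8w}{t^2}\Big)dt=2\sqrt{8w\,E_yf}.\tag{11}$$
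Add (10) and (11), and note that $1+2\sqrt8<7$. □

**Proof of Theorem 3**

Call $v$ *heavy* if $\mu(v)\ge1/(2|\Sigma|)$. The heavy blocks have total probability at least $\frac12$. If the block $v$ of a response $y$ is heavy, let $b_y\in\mathcal H$ equal $\xi/\mu(v)$ in that block and zero elsewhere. Otherwise let $b_y=0$. Then $E_yb_y=0$ and $\|b_y\|^2\le2d$.

Put $\hat u_y=\Pi b_y$. For $a\in U$,
$$\langle a,\hat u_y\rangle=1\{v\text{ heavy}\}\;a_v\cdot\xi.$$

Suppose the formula is satisfiable. Take the unit vector $a\in U$ with blocks $e_{\sigma(v)}$ from Lemma 12. Let $A$ consist of the responses for which $v$ is heavy and $\xi_{\sigma(v)}=1$. Then $p(A)\ge Lw/4$, and $\langle a,\hat u_y\rangle=1$ on $A$. Hence
$$\|E_y1_A\hat u_y\|^2\ge p(A)^2\ge\frac{Lw}4\,p(A).$$

Suppose the formula is far. The vector $E_yf\hat u_y$ lies in $U$, so taking the supremum over unit $a\in U$ in Lemma 13 gives
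$$\|E_yf\hat u_y\|^2\le49w\,E_yf.$$

To obtain rational Euclidean coordinates, choose powers of two $c_v$ with $\mu(v)\le c_v^2<4\mu(v)$. Let $\rho=1/(6d)$, and obtain $u_y$ by multiplying each block $v$ of $\hat u_y$ by $\rho c_v$. This linear map multiplies every norm by a factor between $\rho$ and $2\rho$. In particular,
$$|u_y|_1\le\sqrt d\cdot2\rho\sqrt{2d}<\tfrac12.$$
Statement 1 holds with $\theta=\rho^2Lw/4$. Statement 2 holds with the coefficient $196\rho^2w=784\,\theta/L=O(\theta/k)$.

Finally, $|Y|=|\Sigma|L2^{12k}$, $d$ and $1/w$ are all $Q^{O(1)}$. The bounds on $\theta$ and on the running time follow. □

### 5.4 From points to channels

**Proof of Theorem 2**

Take the configuration of Theorem 3. Let $X=[d]\times\{-1,1\}$ and
$$p\big((i,\epsilon)\,|\,y\big)=\frac{1+\epsilon\,u_y(i)}{2d}.$$
Since $E_yu_y=0$, the stimulus is uniform, and (3) holds. For $|z|\le1$,
$$\frac{(1+z)\log(1+z)+(1-z)\log(1-z)}2=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}$$
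lies between $z^2/2$ and $z^2$. Applying this to each coordinate of each class mean gives
$$\frac{B(q)}{2d}\le D_{eff}(q)\le\frac{B(q)}d\quad\text{for every quantizer }q.\tag{12}$$

If the formula is satisfiable, then $I^*\ge\theta/(2d)$ by (4). Thus $n\le Q^{C'}$ for a constant $C'$, and the algorithm returns $q$ with
$$B(q)\ge\frac\theta{2\alpha(Q^{C'})}.$$
If the formula is far, every $q$ has $B(q)\le CN\theta/k$. We can compute the rational number $B(q)$ and compare it with this threshold. So the gap problem is solved in time $Q^{O(1)}$ whenever
$$\alpha(Q^{C'})<\frac k{2CN}.\tag{13}$$
The exponent in this running time depends on the algorithm but not on $k$.

1. If $\alpha$ is bounded, a constant $k$ satisfies (13). Then $Q$ is polynomial in $m$, and P = NP.

2. Take $k=\lceil(\log m)^{2/\gamma}\rceil$. Then $\alpha(Q^{C'})=O((k\log m)^{1-\gamma})=o(k)$. So (13) holds for large $m$, and $Q$ is quasi-polynomial in $m$.

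3. Take $k=\lceil\kappa m\rceil$ for a constant $0<\kappa<1$. Then $\log Q\le k\log(2/\kappa)$, so $\alpha(Q^{C'})=o(k)$ and (13) holds for large $m$. The running time is $2^{O(\kappa\log(2/\kappa)m)}$, with an implied constant independent of $\kappa$. For small enough $\kappa$ this contradicts Gap-ETH. □

## 6 Discussion and Conclusions

For a fixed number of classes, we have determined under Gap-ETH the order of the best worst-case guarantee that any polynomial time replacement for the schemes of [13] can have.

- A logarithmic ratio is always attainable.
- No constant ratio is attainable unless P = NP.
- No ratio of smaller order than logarithmic is attainable unless Gap-ETH fails.

The hard instances have small optimal information. Theorem 1 shows that this is necessary, since the ratio is bounded when $N$ is fixed and $I^*$ is bounded below. The unbounded loss thus concerns weak signals that are spread over many response patterns.

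Our constants are large, and we make no claim about the performance of the level set algorithm on recordings. We have not determined the best ratio when $N$ grows with the input. For the Gaussian estimate we have proved only the lower bounds. It also remains open here whether the full logarithmic lower bound follows from P ≠ NP alone.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35, 2006.

[2] I. Arad, Z. Landau, and U. Vazirani. Improved one-dimensional area law for frustration-free systems. *Phys. Rev. B*, 85, 2012.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

[4] A. Bhaskara, M. Charikar, R. Manokaran, and A. Vijayaraghavan. On quadratic programming with a ratio objective. In *ICALP*, 2012.

[5] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. arXiv:1812.03031.

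[6] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

[7] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

[8] R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

[9] F. Cicalese and E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075.

[10] F. Cicalese, E. Laber, and L. Murtinho. New results on information theoretic clustering. In *ICML*, 2019.

[11] I. Damgård, S. Fehr, R. Renner, L. Salvail, and C. Schaffner. A tight high-order entropic quantum uncertainty relation with applications. In *CRYPTO*, 2007.

[12] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[13] T. Gedeon, A. E. Parker, and A. G. Dimitrov. Information distortion and neural coding. Manuscript, October 12, 2001.

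[14] T. Gedeon, A. E. Parker, and A. G. Dimitrov. The mathematical structure of information bottleneck methods. *Entropy*, 14:456–479, 2012.

[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 12, 2016.

[17] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43, 2006.

[18] B. M. Kurkoski and H. Yagi. Quantization of binary-input discrete memoryless channels. *IEEE Trans. Inform. Theory*, 60, 2014.

[19] E. Laber, M. Molinaro, and F. Mello Pereira. Binary partitions with approximate minimum impurity. In *ICML*, 2018.

[20] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

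[21] B. Mumey and T. Gedeon. Optimal mutual information quantization is NP-complete. Neural Information Coding workshop, 2003.

[22] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9, 1998.

[23] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 43, 1991.
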